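\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Gd}{\Gamma_\delta}

\title{On Sharp Estimates of Overlapping Schwarz Methods in $H(\curl;\Omega)$ and $H(\dv;\Omega)$ with Fractal Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} On polyhedral subdomains of size $H$ with overlap $\delta$, two-level Schwarz methods have the same condition number bound $C(1+H/\delta)$ in $H^1$, $H(\curl)$ and $H(\dv)$. We show that rough interfaces separate the three problems. Our subdomains are images of the coarse tetrahedra under a quasiconformal map. We take unit coefficients, the standard coarse space, and an overlap of at least a fixed number of fine layers. In this setting the $H(\dv)$ method always keeps the bound $CH/\delta$. If the subdomain faces are Ahlfors regular of dimension $s$, the three condition numbers have the exact orders $(H/\delta)^{s-1}$, $\sigma^{s-1}$ and $\sigma$, where $\sigma=\min\{H/\delta,\delta^{-2/s}\}$. For fixed $H$, the exponents of $1/\delta$ are therefore $s-1$, $2-2/s$ and $2/s$. We construct such partitions for every $s\in(2,3)$, and show that the linear bound in $H(\dv)$ can fail without quasiconformality.

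\medskip
\noindent{\bf Keywords:} overlapping domain decomposition, N\'ed\'elec elements, Raviart--Thomas elements, irregular subdomains, quasiconformal maps.

\section{Introduction}

The convergence of an overlapping Schwarz method depends on the cost of cutting a function inside the thin strip where the subdomains overlap. The sharp theory assumes that this strip surrounds finitely many flat faces. Subdomains assembled from fine elements need not have such faces, so it is useful to know how the geometry of the interface enters the condition number.

For scalar problems, Dryja and Widlund \cite{DW} obtained the bound $C(1+H/\delta)$, and Brenner \cite{Br} proved it sharp for small overlap. For $H(\curl)$ and $H(\dv)$, the first bounds were quadratic in $H/\delta$ \cite{To,HT}; see also \cite{PZ}. Liang, Xu and Zhang \cite{LXZ} proved the linear bound on convex domains, and Oh and Zhang \cite{OZ} removed the restrictions on the domain. In both papers a subdomain consists of boundedly many coarse elements. One strip inequality, \cite[Lemma 3.3]{LXZ}, is then applied to each part of a Helmholtz or regular decomposition, and all three problems receive the same bound. For irregular subdomains, upper bounds are known in the plane with energy minimizing coarse spaces, in $H^1$ \cite{DKW,DoW} and in $H(\curl)$ \cite{Ca}. We know of no two-sided estimates for fractal interfaces in three dimensions.

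We ask whether the three methods still behave alike when the interface is rough. They do not. Let the subdomains be quasiconformal images of the coarse tetrahedra, with diameters of order $H$ and Ahlfors $s$-regular faces. For unit coefficients, $\delta\ge C_0h$ and fixed $H$, we prove
\[
\kappa_{\grad}\simeq\delta^{-(s-1)},\qquad \kappa_{\curl}\simeq\delta^{-(2-2/s)},\qquad \kappa_{\dv}\simeq\delta^{-2/s}.
\]
The exponents equal $1$ when $s=2$ and are distinct when $2<s<3$. The scalar strip inequality would give $s-1$ for all three. In particular, roughness makes the $H(\dv)$ condition number grow more slowly than it does for flat faces. Theorem \ref{main2} gives the full dependence on $H$, and Theorem \ref{main1} gives bounds that need no assumption on the dimension.

The proof has three main ideas. First, we choose vector potentials in the coordinates where the interface is flat. These potentials satisfy the strip inequality of a flat face, whatever the dimension of the interface. Second, we pass flux between subdomains by spreading it over their common face, which is cheaper when the face is rough. Third, we localize at the length $\delta^{1-2/s}$, where the costs of the two terms of the energy balance. The invariance of differential forms behind the first idea is classical \cite{DS,GT}. The length in the third is consistent with the equality of walk dimension and Hausdorff dimension on snowball surfaces found by Murugan \cite{Mu}, although we do not use that result.

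Section 2 contains the model problems and the tools that we quote. In Section 3 we state the main results and prove the upper bounds in $H^1$ and $H(\curl)$. Section 4 treats $H(\dv)$, and Section 5 proves the lower bounds. Examples are given in Section 6 and conclusions in Section 7.

\section{Model problems and preliminaries}

Let $\Omega\subset\R^3$ be a Lipschitz polyhedron of any topology, with $\diam\Omega\le1$. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the $L^2(D)$ product and norm, and omit $D=\R^3$. For $d\in\{\grad,\curl,\dv\}$, let $X^d$ be $H_0^1(\Omega)$, $H_0(\curl;\Omega)$ or $H_0(\dv;\Omega)$, respectively. After extension by zero, $X^d$ consists of the $v\in L^2(\R^3)$ that vanish outside $\Omega$ and have $dv\in L^2(\R^3)$. The model problems are posed on $X^d$ with
\[
a_d(u,v)=(du,dv)+(u,v),\qquad \|u\|_d^2=a_d(u,u).
\]

Let $\mathcal T_H=\{K_i\}_{i=1}^N$, $N\ge2$, be a shape-regular and quasi-uniform mesh of open tetrahedra, and let $\mathcal T_h$ be a shape-regular refinement. Let $V_H\subset V_h\subset X^d$ be the Lagrange, first-kind N\'ed\'elec or Raviart--Thomas spaces of a fixed order. The constants $c,C$, and those hidden in $\lesssim$ and $\simeq$, depend only on $\Omega$, the mesh constants, the order, and the number $\Lambda$ introduced in Section 3.

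We use the local projections $\Pi_h:X^d\to V_h$ of \cite{SZ,CV,EGSV}. For $\tau\in\mathcal T_h$ they satisfy
\begin{equation}\label{proj}
\|\Pi_hv\|_\tau\lesssim\|v\|_{\omega_\tau}+h\|dv\|_{\omega_\tau},\qquad \|d\Pi_hv\|_\tau\lesssim\|dv\|_{\omega_\tau},
\end{equation}
where $\omega_\tau\supset\tau$ is a patch of diameter at most $C_0h/4$. This defines the constant $C_0$. For $d=\dv$, the function $\dv\Pi_hv$ is the elementwise $L^2$ projection of $\dv v$. The next lemma is the usual decomposition for generous overlap, cf.\ \cite{PZ,OZ}.

\begin{lemma}\label{coarse}
Let $\{\chi_a\}$ be a Lipschitz partition of unity on $\Omega$ with bounded overlap and $|\nabla\chi_a|\lesssim H^{-1}$. Every $u\in X^d$ can be written as $u=u_0+\sum_av^a$, where $u_0\in V_H$, $v^a\in X^d$ is supported in the support of $\chi_a$, and $\|u_0\|_d^2+\sum_a\|v^a\|_d^2\lesssim\|u\|_d^2$.
\end{lemma}

\begin{proof}
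Let $d'$ be the operator preceding $d$ in the de Rham sequence. By the regular decomposition on Lipschitz domains \cite[Section 4]{CM}, $u=d'w+z$, where $w,z$ have components in $H_0^1(\Omega)$ and $|w|_{H^1}+|z|_{H^1}\lesssim\|u\|_d$. For $d=\grad$ we take $z=u$ and omit $w$. Let $I_H$ be the piecewise linear Scott--Zhang interpolant, and set
\[
u_0=d'I_Hw+\Pi_Hz,\qquad v^a=d'\big(\chi_a(w-I_Hw)\big)+\chi_a(z-\Pi_Hz).
\]
The bound follows from the stability and first order approximation properties of $I_H$ and $\Pi_H$.
\end{proof}

A homeomorphism $f$ of $\R^3$ is $\Lambda$-quasiconformal if $f\in W^{1,3}_{\rm loc}$ and $|Df|^3\le\Lambda\det Df$ almost everywhere. We recall some facts from \cite{Va,He}. The inverse is also quasiconformal, and both maps preserve null sets. There is a homeomorphism $\eta$ of $[0,\infty)$, depending only on $\Lambda$, such that for $g\in\{f,f^{-1}\}$,
\begin{equation}\label{qs}
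|g(x)-g(y)|\le\eta\Big(\frac{|x-y|}{|x-z|}\Big)\,|g(x)-g(z)|.
\end{equation}
Put $L_g(x,t)=\max_{|y-x|\le t}|g(y)-g(x)|$. We use three consequences of \eqref{qs}:
\begin{itemize}
\item $g(B(x,t))$ lies between two balls centered at $g(x)$ with radii $\simeq L_g(x,t)$;
\item $L_g(x,\lambda t)\le\eta(\lambda)L_g(x,t)$;
\item $|g(y)-g(z)|\simeq L_g(x,t)$ if $|y-z|\simeq t$ and $|y-x|\lesssim t$.
\end{itemize}
Thus nearby balls of comparable radii have images of comparable size.

We identify vector fields with $1$-forms or $2$-forms as usual. By \cite[Theorem 6.6]{GT}, the pull-back $g^*$ is bounded on $k$-forms in $L^{3/k}(\R^3)$, with norm controlled by $\Lambda$. It commutes with the exterior derivative on those forms whose derivative is in $L^{3/(k+1)}$.

\section{Overlapping Schwarz methods in $H^1(\Omega)$ and $H(\curl;\Omega)$}

\begin{assumption}\label{A1}
The subdomains are $D_i=f(K_i)$, where $f$ is a $\Lambda$-quasiconformal map of $\R^3$ with $f(\Omega)=\Omega$, and $H/\Lambda\le\diam D_i\le\Lambda H$.
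\end{assumption}

Let $C_0h\le\delta\le H$. The overlapping subdomains $\Omega_i'$ are any unions of fine elements with
\begin{equation}\label{overlap}
\{x\in\Omega:\dist(x,D_i)<\delta\}\subset\Omega_i'\subset\{x\in\Omega:\dist(x,D_i)<\Lambda\delta\}.
\end{equation}
The mesh does not have to resolve $D_i$, which describes the subdomain only down to the scale $\delta$. Let $V_0=V_H$ and $V_i=\{v\in V_h:v=0\text{ outside }\Omega_i'\}$. Let $P_i$ be the $a_d$-orthogonal projection of $V_h$ onto $V_i$. We denote by $\kappa_d$ the condition number of the additive Schwarz operator $\sum_{i=0}^NP_i$. For $f={\rm id}$ this is the method studied in \cite{LXZ}.

The interface $\Gamma$ is the union of the sets $f(F)$, where $F$ runs over the closed interior faces of $\mathcal T_H$. The second assumption says that these sets are Ahlfors $s$-regular.

\begin{assumption}\label{A2}
For some $s\in[2,3)$, each $f(F)$ carries a measure $\mu_F$ with $t^s/\Lambda\le\mu_F(B(y,t))\le\Lambda t^s$ for all $y\in f(F)$ and $0<t\le H$.
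\end{assumption}

We state the main results now and complete their proofs in Section 5. Put
\[
\sigma_s=\min\{H/\delta,\ \delta^{-2/s}\}.
\]
Since $H\le1$, we have $\sigma_2=H/\delta$, and $\sigma_s\ge(H/\delta)^{2/3}$ for $2\le s\le3$.

\begin{theorem}\label{main1}
Let Assumption \ref{A1} hold and $C_0h\le\delta\le H$. Then
\[
\min\{H/\delta,\ \delta^{-2/3}\}\lesssim\kappa_{\dv}\lesssim H/\delta\lesssim\kappa_{\curl}\lesssim\min\{(H/\delta)^2,\ \delta^{-4/3}\}.
\]
\end{theorem}

\begin{theorem}\label{main2}
Let Assumptions \ref{A1} and \ref{A2} hold and $C_0h\le\delta\le H$. Then
\[
\kappa_{\grad}\simeq(H/\delta)^{s-1},\qquad\kappa_{\curl}\simeq\sigma_s^{\,s-1},\qquad\kappa_{\dv}\simeq\sigma_s.
\]
In particular, $\kappa_{\curl}\,\kappa_{\dv}\simeq\delta^{-2}$ whenever $\delta^{s-2}\le H^s$.
\end{theorem}

\begin{remark}
These are comparisons at equal overlap width. A rough interface has a larger overlap volume and hence larger local problems, so we do not claim that roughening a partition saves work.
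\end{remark}

Each $D_i$ contains a ball of radius $\simeq H$. Hence a ball of radius $\lesssim H$ meets boundedly many $D_i$, and the $\Omega_i'$ have bounded overlap. The abstract theory \cite[Chapter 2]{TW} then gives $\lambda_{\max}\simeq1$ and
\begin{equation}\label{abstract}
\kappa_d\simeq\sup_{0\ne u\in V_h}\ \min\Big\{\sum_{i=0}^N\frac{\|u_i\|_d^2}{\|u\|_d^2}:\ u=\sum_{i=0}^Nu_i,\ u_i\in V_i\Big\}.
\end{equation}
Any two points of $\Omega$ are joined in $\Omega$ by a path of length comparable to their distance. We can therefore fix $C_1$ so that
\begin{equation}\label{strip}
\Omega_i'\setminus D_i\subset\Gd:=\{x\in\Omega:\dist(x,\Gamma)<C_1\delta\}\qquad\text{for all }i.
\end{equation}
Dividing the functions $(1-2\dist(\cdot,D_i)/\delta)_+$ by their sum gives a partition of unity $\{\theta_i\}$ on $\Omega$. It satisfies $|\nabla\theta_i|\lesssim\delta^{-1}$, and $\nabla\theta_i=0$ outside $\Gd$.

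To prove both theorems together, we set $s_-=s_+=s$ under Assumption \ref{A2}, and $s_-=2$, $s_+=3$ otherwise. In both cases
\begin{equation}\label{volume}
|\Gd\cap B(x,t)|\lesssim\delta^3(t/\delta)^{s_+},\qquad\delta\le t\le H.
\end{equation}
This is trivial for $s_+=3$. Under Assumption \ref{A2}, it follows by using $\mu_F$ to count $\delta$-separated points of $f(F)$. From now on we write $\hat x=f^{-1}(x)$.

\begin{lemma}\label{geometry}
There is $c_0>0$ such that the following holds for $0<r\le c_0H$.
\begin{itemize}
\item[(a)] For $x\in\overline\Omega$ there is a domain $G\subset\Omega$, star-shaped with respect to a ball of radius $\simeq\diam G$, such that $\Omega\cap B(x,r)\subset f(G)\subset B(x,Cr)$.
\item[(b)] For an interior face $F$ and $y\in f(F)$, there is a probability measure $\nu$ on $f(F)\cap B(y,r)$, supported at distance $\gtrsim r$ from $\partial\Omega$, with $\nu(B(z,t))\lesssim(t/r)^{s_-}$ for all $z$ and $t$.
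\end{itemize}
\end{lemma}

\begin{proof}
(a) By Assumption \ref{A1}, $R:=L_{f^{-1}}(x,r)\lesssim\eta(c_0)H$, which is small if $c_0$ is. If $B(\hat x,R)\subset\Omega$, let $G$ be this ball. Otherwise let $G$ be the part of $\Omega$ in a coordinate cylinder of the Lipschitz boundary, of width and height $\simeq R$, that contains $B(\hat x,R)$. This set is star-shaped with respect to a ball of radius $\simeq R$ if the height is a large enough multiple of $R$. The inclusions follow from \eqref{qs}.

(b) Let $K_\pm$ share $F$, and put $D_\pm=f(K_\pm)$. By shape regularity and \eqref{qs}, there is $y'\in f(F)$ such that $B(y',2cr)$ lies in $B(y,r)$ and in the image of the interior of $\overline K_+\cup\overline K_-$. Under Assumption \ref{A2}, we normalize the restriction of $\mu_F$ to $B(y',cr)$.

In general, \eqref{qs} shows that $B(y',cr)$ contains two equal balls of radius $\simeq r$, one in $D_+$ and one in $D_-$. Every segment joining them meets $f(F)$. So $f(F)\cap\overline B(y',cr)$ has a plane projection of area $\gtrsim r^2$, and its two-dimensional Hausdorff content is $\gtrsim r^2$. Frostman's lemma gives $\nu$ with $s_-=2$.
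\end{proof}

The scalar strip inequality depends on the dimension of $\Gamma$.

\begin{lemma}\label{scalar}
If $\delta\le r\le H/2$ and $q\in H^1(\R^3)$ vanishes outside $B(x,r)$, then
\[
\delta^{-2}\|q\|_{\Gd}^2\lesssim(r/\delta)^{s_+-1}\|\nabla q\|^2.
\]
\end{lemma}

\begin{proof}
Let $E=\Gd\cap B(x,r)$. Summing \eqref{volume} over dyadic shells gives
\[
M:=\sup_{y\in E}\int_E|y-z|^{-1}dz\lesssim\delta^2(r/\delta)^{s_+-1}.
\]
Let $p$ be the Newtonian potential of $q1_E$. Schur's test gives $\|\nabla p\|^2\le M\|q\|_E^2$. Hence $\|q\|_E^2=(\nabla p,\nabla q)\le M^{1/2}\|q\|_E\|\nabla q\|$.
\end{proof}

The following inequality for $1$-forms does not depend on the dimension of $\Gamma$.

\begin{lemma}\label{conformal}
Let $\hat W\in W^{1,3/2}(\R^3)^3$ be a $1$-form, and suppose that $W=(f^{-1})^*\hat W$ vanishes outside a ball of radius $\lesssim H$. Then
\[
\|W\|_{\Gd}^2\lesssim\delta\,\|\nabla\hat W\|_{L^{3/2}}^2.
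\]
\end{lemma}

\begin{proof}
Take a maximal $\delta$-separated set $\{y_j\}\subset\Gamma$. The balls $B_j=B(y_j,(C_1+1)\delta)$ cover $\Gd$, and we keep those that meet the support of $W$. Each $\hat y_j$ lies in the plane $E_j$ of a coarse face, and boundedly many different planes occur.

Let $\hat B_j$ be the smallest ball centered at $\hat y_j$ that contains $f^{-1}(B_j)$. By \eqref{qs}, $f(\hat B_j)\subset B(y_j,C\delta)$. So the $\hat B_j$ have bounded overlap, although their radii may be very different. H\"older's inequality and the $L^3$ bound for the pull-back give
\[
\|W\|_{B_j}^2\lesssim\delta\|W\|_{L^3(B_j)}^2\lesssim\delta\|\hat W\|_{L^3(\hat B_j)}^2
\lesssim\delta\Big(\|\nabla\hat W\|_{L^{3/2}(\hat B_j)}^2+\|\hat W\|_{L^2(E_j\cap\hat B_j)}^2\Big).
\]
The last step is the Sobolev--Poincar\'e inequality, with the mean controlled by the trace on an equatorial disc. Its constant is independent of the radius, because the three norms scale in the same way.

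Now sum over $j$. Since $\ell^{3/2}\subset\ell^2$, the gradient terms add up to at most $C\|\nabla\hat W\|_{L^{3/2}}^2$. The trace terms belonging to one plane $E$ add up to at most
\[
C\int_E|\hat W|^2\lesssim\int_{\R^3}|\hat W||\nabla\hat W|\le\|\hat W\|_{L^3}\|\nabla\hat W\|_{L^{3/2}}\lesssim\|\nabla\hat W\|_{L^{3/2}}^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{gauge}
Let $x\in\overline\Omega$ and $r\le c_0H$, and let $G$ be as in Lemma \ref{geometry}.
\begin{itemize}
\item[(a)] If $U\in X^{\dv}$ is divergence-free and vanishes outside $B(x,r)$, there is $W\in X^{\curl}$, vanishing outside $f(\overline G)$, with
\[
\curl W=U,\qquad\|W\|\lesssim r\|U\|,\qquad\|W\|_{\Gd}^2\lesssim\delta r\|U\|^2.
\]
Consequently $\sum_i\|\curl(\theta_iW)\|^2\lesssim(1+r/\delta)\|U\|^2$.
\item[(b)] There is $\zeta\in H^1(\R^3)$ with $0\le\zeta\le1$, $\zeta=1$ on $B(x,r)$, $\zeta=0$ outside $B(x,C_2r)$, and $\|\nabla\zeta\|_{\Gd}^2\lesssim\delta$. Here $C_2\ge2$ is a constant.
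\end{itemize}
\end{lemma}

\begin{proof}
(a) The $2$-form $\hat U=f^*U$ is closed and supported in $\overline G$. It satisfies $\|\hat U\|_{L^{3/2}}\lesssim\|U\|_{L^{3/2}}\lesssim r^{1/2}\|U\|$. The Bogovski\u{\i} operator of \cite[Section 3]{CM} gives $\hat W\in W^{1,3/2}(\R^3)^3$, supported in $\overline G$, with
\[
\curl\hat W=\hat U,\qquad\|\nabla\hat W\|_{L^{3/2}}\lesssim\|\hat U\|_{L^{3/2}}.
\]
By scaling, the constant depends only on the ratio of $\diam G$ to the radius of the ball in Lemma \ref{geometry}(a). Put $W=(f^{-1})^*\hat W$. Then $\curl W=U$ in $\R^3$, and
\[
\|W\|\lesssim r^{1/2}\|W\|_{L^3}\lesssim r^{1/2}\|\hat W\|_{L^3}\lesssim r\|U\|.
\]
Lemma \ref{conformal} gives the strip estimate, and the product rule gives the last assertion.

(b) Let $R=L_{f^{-1}}(x,r)$, and let $\hat\zeta$ be a standard smooth cutoff equal to $1$ on $B(\hat x,R)$ and supported in $B(\hat x,2R)$. Then $\|\nabla^2\hat\zeta\|_{L^{3/2}}\lesssim1$. Take $\zeta=\hat\zeta\circ f^{-1}$ and apply Lemma \ref{conformal} to $\hat W=\nabla\hat\zeta$.
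\end{proof}

We fix a large constant $C_*$ and a small constant $c_*$, and consider radii with
\begin{equation}\label{range}
C_*\delta\le r\le c_*H,\qquad\sigma:=r/\delta.
\end{equation}
Let $x\in\overline\Omega$, and let $v\in X^d$ vanish outside $B(x,r)$. A \emph{splitting} of $v$ is a representation $v=\sum_{i=1}^Nv_i$ in which $v_i\in X^d$ vanishes outside $B(x,Cr)$ and at distance greater than $\delta/2$ from $D_i$.

\begin{lemma}\label{localcurl}
Let \eqref{range} hold. For $d=\grad$, such a $v$ has a splitting with $\sum_i\|v_i\|_d^2\lesssim\sigma^{s_+-1}\|v\|_d^2$. For $d=\curl$, it has a splitting with
\[
\sum_i\|v_i\|^2\lesssim\sigma^{s_+-1}\big(\|v\|^2+r^2\|\curl v\|^2\big),\qquad\sum_i\|\curl v_i\|^2\lesssim\sigma\|\curl v\|^2.
\]
\end{lemma}

\begin{proof}
For $d=\grad$, take $v_i=\theta_iv$ and use Lemma \ref{scalar}.

For $d=\curl$, let $W$ be the potential of $\curl v$ from Lemma \ref{gauge}. The field $v-W$ is curl-free in $\R^3$. It vanishes on $\R^3\setminus f(\overline G)$, which is connected because $\overline G$ is star-shaped. Hence $v-W=\nabla q$ with $q=0$ outside $f(\overline G)$. In particular $q\in H_0^1(\Omega)$ and $\|\nabla q\|\lesssim\|v\|+r\|\curl v\|$. Take $v_i=\nabla(\theta_iq)+\theta_iW$ and apply Lemmas \ref{scalar} and \ref{gauge}.
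\end{proof}

\begin{theorem}\label{uppercurl}
Under Assumption \ref{A1}, $\kappa_{\grad}\lesssim(H/\delta)^{s_+-1}$ and $\kappa_{\curl}\lesssim\sigma_{s_+}^{\,s_+-1}$.
\end{theorem}

\begin{proof}
The operator $\Pi_h$ enlarges supports by at most $\delta/4$. If $H/\delta$ is bounded, Lemma \ref{coarse} with $\chi_i=\theta_i$, followed by $\Pi_h$, gives $\kappa_d\lesssim1$ for each $d$. So we may assume that $H/\delta$ is large. Then the radii chosen below satisfy \eqref{range}.

For a given $r$, let $\{x_a\}$ be a maximal $r/2$-separated subset of $\overline\Omega$. Let $\{\chi_a\}$ be a partition of unity subordinate to the balls $B(x_a,r)$, with $|\nabla\chi_a|\lesssim r^{-1}$. Suppose that $u\in V_h$ is written as $u_0+\sum_av^a$, with $u_0\in V_H$ and $v^a$ supported in $B(x_a,r)$. Split each $v^a$ and put $u_i=\Pi_h\sum_av_i^a$. Then $u_i\in V_i$ and $u=\sum_{i\ge0}u_i$. The balls $B(x_a,Cr)$ have bounded overlap, so \eqref{proj} gives
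\begin{equation}\label{assemble}
\sum_{i\ge1}\|u_i\|_d^2\lesssim\sum_a\sum_i\|v_i^a\|_d^2.
\end{equation}

(1) Suppose that $d=\grad$, or that $d=\curl$ and $\sigma_{s_+}=H/\delta$. Take $r=c_*H$, with $u_0$ and $v^a$ from Lemma \ref{coarse}. Since $s_+\ge2$, Lemma \ref{localcurl} bounds \eqref{assemble} by $C\sigma^{s_+-1}\|u\|_d^2$.

(2) Suppose that $d=\curl$ and $\sigma_{s_+}=\delta^{-2/s_+}$. Take $r=c_*\delta\sigma_{s_+}$, so that $r^{-2}\simeq\sigma^{s_+-2}$. Put $u_0=0$ and $v^a=\chi_au$. Then
\begin{equation}\label{cut}
\sum_a\big(\|v^a\|^2+r^2\|dv^a\|^2\big)\lesssim\|u\|_d^2.
\end{equation}
By Lemma \ref{localcurl}, \eqref{assemble} is at most $C(\sigma^{s_+-1}+\sigma r^{-2})\|u\|_d^2\simeq\sigma^{s_+-1}\|u\|_d^2$.

In both cases the assertion follows from \eqref{abstract}.
\end{proof}

\section{Extension to $H(\dv;\Omega)$}

Lemma \ref{gauge} already splits divergence-free fields. To split the divergence, we solve the divergence equation in $D_i$ with sources that may lie on its boundary. The proof uses the chain of balls argument familiar from John domains, cf.\ \cite{ADM}. For a positive measure $\nu$, put $I(\nu)=\iint|y-y'|^{-1}d\nu(y)\,d\nu(y')$.

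\begin{lemma}\label{flow}
Let $r\le H$, and let $\nu$ be a finite signed measure on $\overline D_i\cap B(x,r)$ with total mass zero. There is a field $T$, vanishing outside $D_i\cap B(x,Cr)$, with $\dv T=\nu$ in $\R^3$ and
\begin{equation}\label{cone}
|T(z)|\lesssim\int_{|y-z|\le C\dist(z,\partial D_i)}\frac{d|\nu|(y)}{|y-z|^2}\qquad\text{for almost every }z.
\end{equation}
In particular, $\|T\|^2\lesssim I(|\nu|)$.
\end{lemma}

\begin{proof}
Fix $y_0\in\overline D_i\cap B(x,r)$ and put $R=L_{f^{-1}}(y_0,2r)\lesssim H$. By shape regularity, $K_i\cap B(\hat y_0,R)$ contains a ball $B(\hat p,cR)$. For $y\in\overline D_i\cap B(x,r)$ and $0<\lambda<1$, set
\[
\hat z_k=\hat y+\lambda^k(\hat p-\hat y),\qquad z_k=f(\hat z_k),\qquad k\ge0.
\]
By convexity, $B(\hat z_k,c\lambda^kR)\subset K_i$. Let $t_k$ be the radius of the largest ball about $z_k$ inside the image of this ball. By \eqref{qs}, we can fix $\lambda$ so close to $1$ that $|z_{k+1}-z_k|\le t_k/4$. Also $|y-z_k|\lesssim t_k\simeq L_f(\hat y,\lambda^kR)$. It follows that
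\[
t_k\lesssim r,\qquad t_{k+1}\simeq t_k,\qquad\sum_{k\le n}t_k^{-2}\lesssim t_n^{-2}.
\]

The balls $B_k=B(z_k,t_k/2)$ shrink to $y$, consecutive ones share a ball of radius $\simeq t_k$, and $B_0$ does not depend on $y$. For $z\in B_k$ we have $|z-y|\lesssim t_k\le2\dist(z,\partial D_i)$. Let $g$ be smooth, with mean $g_0$ on $B_0$. The $L^1$ Poincar\'e inequality gives
\[
|g(y)-g_0|\lesssim\sum_kt_k^{-2}\int_{B_k}|\nabla g|\lesssim\int_{\bigcup_kB_k}\frac{|\nabla g(z)|}{|z-y|^2}\,dz.
\]
Integrating in $y$ yields $|\int g\,d\nu|\le\int|\nabla g|\,\omega\,dz$. Here $\omega$ is a constant times the right side of \eqref{cone} on $D_i\cap B(x,Cr)$, and is zero elsewhere.

By the Hahn--Banach theorem in $L^1(\omega\,dz)^3$, there is $T$ with $|T|\le\omega$ and $\int T\cdot\nabla g=-\int g\,d\nu$ for all smooth $g$. The $L^2$ bound follows from $\int|z-y|^{-2}|z-y'|^{-2}dz=C|y-y'|^{-1}$.
\end{proof}

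Let $\varphi$ be the indicator function of $B(0,\delta/2)$ divided by its volume. A measure $\nu$ from Lemma \ref{geometry}(b) satisfies, with $\sigma=r/\delta$,
\begin{equation}\label{nu}
I(\nu)\lesssim r^{-1},\qquad\|\varphi*\nu\|^2\le\|\varphi*\nu\|_{L^\infty}\lesssim\delta^{-3}\sigma^{-s_-}.
\end{equation}

\begin{lemma}\label{localdiv}
Let \eqref{range} hold. Every $v\in X^{\dv}$ that vanishes outside $B(x,r)$ has a splitting with
\[
\sum_i\|v_i\|^2\lesssim\sigma\big(\|v\|^2+r^2\|\dv v\|^2\big),\qquad\sum_i\|\dv v_i\|^2\lesssim\sigma^{3-s_-}\|\dv v\|^2.
\]
\end{lemma}

\begin{proof}
Put $g=\dv v$ and $m_i=\int_{D_i}g$. Then $\sum_im_i=0$ and $\sum_i|m_i|\lesssim r^{3/2}\|g\|$.

Take $G$ from Lemma \ref{geometry}. Boundedly many $K_i$ meet $G$, and we join two of them if their common face meets $G$. This graph is connected, because removing the coarse edges does not disconnect $G$. Using a spanning tree, we find numbers $c_{ij}=-c_{ji}$ on its edges with
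\[
\sum_jc_{ij}=m_i,\qquad|c_{ij}|\lesssim r^{3/2}\|g\|.
\]
For each edge, let $\nu_{ij}=\nu_{ji}$ be the measure from Lemma \ref{geometry}(b) for the common face $F$ and a point of $f(F\cap G)$. Lemma \ref{flow}, with radius $Cr$, gives $T_i$ with
\[
\dv T_i=g1_{D_i}-\sum_jc_{ij}\nu_{ij}.
\]
Schur's test gives $I(|g|\,dz)\lesssim r^2\|g\|^2$. Together with \eqref{nu}, this yields $\|T_i\|\lesssim r\|g\|$.

Next we spread the singular sources over the overlap. The kernel $e(z)=\frac{z}{4\pi}\big(|z|^{-3}-(\delta/2)^{-3}\big)_+$ satisfies $\dv(e*\nu)=\nu-\varphi*\nu$ and $\|e*\nu\|^2\lesssim I(\nu)$. Put $Y_i=T_i+\sum_jc_{ij}\,e*\nu_{ij}$, and $Y_i=0$ if $K_i$ does not meet $G$. Then
\[
\dv Y_i=g1_{D_i}-\sum_jc_{ij}\,\varphi*\nu_{ij},\qquad\|Y_i\|\lesssim r\|g\|,\qquad\|\dv Y_i\|^2\lesssim\sigma^{3-s_-}\|g\|^2.
\]
The field $Y_i$ is supported within $\delta/2$ of $D_i$. Since $C_*$ is large, it also vanishes outside $\Omega$, so $Y_i\in X^{\dv}$.

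By antisymmetry, $U=v-\sum_iY_i$ is divergence-free, and $\|U\|\lesssim\|v\|+r\|g\|$. Let $W$ be its potential from Lemma \ref{gauge} with radius $Cr$, which is allowed because $c_*$ is small. Then $v_i=Y_i+\curl(\theta_iW)$ is the required splitting.
\end{proof}

\begin{theorem}\label{upperdiv}
Under Assumption \ref{A1}, $\kappa_{\dv}\lesssim\sigma_{s_-}$.
\end{theorem}

\begin{proof}
As in Theorem \ref{uppercurl}, we may assume that $H/\delta$ is large. Take $r=c_*\delta\sigma_{s_-}$ and use Lemma \ref{localdiv} in \eqref{assemble}.

If $\sigma_{s_-}=H/\delta$, we start from Lemma \ref{coarse} and obtain the factor $\sigma+\sigma^{3-s_-}\lesssim\sigma$. Otherwise $r^{-2}\simeq\sigma^{s_--2}$. We then start from $v^a=\chi_au$, and \eqref{cut} gives the factor $\sigma+\sigma^{3-s_-}r^{-2}\simeq\sigma$.
\end{proof}

\section{Lower bounds}

The lower bounds come from interface functionals defined by Green's formula. The first lemma uses only \eqref{abstract}, \eqref{strip} and bounded overlap.

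\begin{lemma}\label{dual}
Let $D$ be one of the subdomains. Let $O_1,\dots,O_J\subset\Omega$ be disjoint balls, where $J$ exceeds the dimension of the restriction of $V_H$ to their union. Suppose that $u^j\in V_h$ and $\alpha_j,\beta_j\in L^2$ vanish outside $O_j$, and that
\[
(\alpha_j,v)+(\beta_j,dv)=0\quad\forall v\in X^d,\qquad\|u^j\|_d^2\le M_1,\qquad\|\alpha_j\|_{\Gd}^2+\|\beta_j\|_{\Gd}^2\le M_2.
\]
Put $\ell_j(v)=(\alpha_j,v)_D+(\beta_j,dv)_D$. If $|\ell_j(u^j)|\ge1/2$ for all $j$, then $\kappa_d\gtrsim(M_1M_2)^{-1}$.
\end{lemma}

\begin{proof}
Choose a unit vector $(c_j)$ such that $\ell=\sum_jc_j\ell_j$ vanishes on $V_H$. The function $u=\sum_jc_ju^j/\ell_j(u^j)$ has $\ell(u)=1$ and $\|u\|_d^2\le4M_1$.

Let $u=\sum_{i\ge0}u_i$ with $u_i\in V_i$, and let $i\ge1$. If $D_i\ne D$, then $\ell(u_i)$ is an integral over $D\cap\Omega_i'$. If $D_i=D$, the integral over all of $\Omega$ is zero, so $\ell(u_i)$ is minus the integral over $\Omega_i'\setminus D$. Both sets lie in $\Gd$ by \eqref{strip}. The Cauchy--Schwarz inequality and bounded overlap give
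\[
1=\Big(\sum_{i\ge1}\ell(u_i)\Big)^2\lesssim M_2\sum_{i\ge1}\|u_i\|_d^2.
\]
Now apply \eqref{abstract}.
\end{proof}

\begin{theorem}\label{lower}
Under Assumption \ref{A1},
\[
\kappa_{\grad}\gtrsim(H/\delta)^{s_--1},\qquad\kappa_{\curl}\gtrsim\sigma_{s_-}^{\,s_--1},\qquad\kappa_{\dv}\gtrsim\sigma_{s_+}.
\]
\end{theorem}

\begin{proof}
In the three cases take $r=cH$, $r=c\delta\sigma_{s_-}$ and $r=c\delta\sigma_{s_+}$, respectively, with $c$ small. Put $\sigma=r/\delta$. Since $\kappa_d\ge1$, we may assume that $\sigma$ is large.

Let $D_\pm$ share the face $f(F)$. A ball of radius $\simeq H$ about the image of the barycenter of $F$ lies in $\Omega$, and the restriction of $V_H$ to it has bounded dimension. Fix $J$ larger than this bound. The set $f(F)$ is connected and has diameter $\simeq H$. So, for any fixed $C_3$ and sufficiently small $c$, the ball contains $J$ disjoint balls $O_j$ of radius $C_3r$ centered on $f(F)$. We take $C_3$ large enough to contain all supports below, and work in one such ball, with center $y_1$.

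\emph{A flow through the interface.} Choose $y_2\in f(F)$ with $|y_2-y_1|=(C_2+1)r$. For $l=1,2$, let $\nu_l$ be the measure on $f(F)\cap B(y_l,r/2)$ from Lemma \ref{geometry}(b). Lemma \ref{flow} gives fields $T^\pm$ in $D_\pm$ with $\dv T^\pm=\nu_1-\nu_2$. Using the Raviart--Thomas projection, set
\[
U^\pm=\Pi_h(\varphi*T^\pm),\qquad U=U^+-U^-.
\]
Then $\dv U=0$, and $U^\pm$ vanishes outside the overlapping subdomain of $D_\pm$.

Let $\Sigma$ be the $(C_1+1)\delta$-neighborhood of $\Gamma$. For $z\in\Sigma\cap D_\pm$, only points with $|y-z|\lesssim\delta$ contribute to \eqref{cone}. The kernel $|z|^{-2}$ restricted to $B(0,C\delta)$ has $L^1$ norm $\simeq\delta$. Young's inequality therefore gives
\[
\|\varphi*(1_\Sigma T^\pm)\|\lesssim\delta\|\varphi*(\nu_1+\nu_2)\|.
\]
With \eqref{proj}, \eqref{nu} and $h\lesssim\delta$, we obtain
\begin{equation}\label{U}
\|U^\pm\|^2\lesssim r^{-1},\qquad\|U^\pm\|_{\Gd}^2\lesssim\delta^{-1}\sigma^{-s_-}.
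\end{equation}

Let $g\in H^1(\R^3)$ equal $1$ on $B(y_1,r)$ and $0$ on $B(y_2,r)$, and suppose that $\|\nabla g\|_{\Gd}^2\lesssim r$. The elementwise projection preserves integrals, so $(U^+,\nabla g)=-(\dv U^+,g)=-1$. The difference $1_{D_+}U-U^+$ vanishes outside $\Gd$ and is bounded by $|U^+|+|U^-|$. Hence, for large $\sigma$,
\begin{equation}\label{flux}
|(U,\nabla g)_{D_+}+1|\le C\sigma^{(1-s_-)/2}\le\tfrac12.
\end{equation}
We use two such functions $g$. The first is a piecewise linear cutoff $q_h$ on $\mathcal T_h$, supported in $B(y_1,2r)$, with $\|q_h\|_{\grad}^2\lesssim r$. The second is $\zeta$ from Lemma \ref{gauge}(b), with $x=y_1$. We now apply Lemma \ref{dual} with $D=D_+$. In each case \eqref{flux} gives $|\ell_j(u^j)|\ge1/2$.

(1) For $d=\grad$, take $u^j=q_h$ and $(\alpha_j,\beta_j)=(0,U)$. By \eqref{U},
\[
M_1M_2\lesssim r\delta^{-1}\sigma^{-s_-}=\sigma^{1-s_-}.
\]

(2) For $d=\curl$, let $W$ be the potential of $U$ from Lemma \ref{gauge}(a), with radius $Cr$. Then $\|W\|_{\Gd}^2\lesssim\delta$. Take $u^j=\nabla q_h$ and $(\alpha_j,\beta_j)=(U,-W)$. Since $\sigma^{s_-}\le\delta^{-2}$,
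\[
M_1M_2\lesssim r\big(\delta^{-1}\sigma^{-s_-}+\delta\big)\lesssim\sigma^{1-s_-}.
\]

(3) For $d=\dv$, take $u^j=U$ and $(\alpha_j,\beta_j)=(\nabla\zeta,\zeta)$. By \eqref{volume} and $\sigma^{s_+}\le\delta^{-2}$,
\[
M_1M_2\lesssim r^{-1}\big(\delta+\delta^3\sigma^{s_+}\big)\lesssim\sigma^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
Combine Theorems \ref{uppercurl}, \ref{upperdiv} and \ref{lower}, first with $(s_-,s_+)=(2,3)$ and then with $s_-=s_+=s$.
\end{proof}

\section{Examples}

In this section the constants may also depend on $s$. Fractal quasispheres were constructed in \cite{GV,DT,Me}. We need every interior face of a given mesh to become $s$-regular while $\Omega$ stays fixed, so we give a direct construction. Like that of Gehring and V\"ais\"al\"a \cite{GV}, it iterates a map that is conformal on the regions to be modified next.

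\begin{theorem}\label{exist}
For every $s\in(2,3)$ and every $\mathcal T_H$, there is a map $f$, equal to the identity outside $\Omega$, that satisfies Assumptions \ref{A1} and \ref{A2}. The number $\Lambda$ depends only on $s$ and the mesh constants.
\end{theorem}

\begin{proof}
\emph{Step 1: packings.} Let $E$ be a closed plane disc or triangle. Call a family of disjoint open balls centered on $E$ \emph{thick} if each $B(x,t)$, with $x\in E$ and $t\le\diam E$, meets a member of radius $\ge ct$. Given an open set, call a ball $B$ centered on $E$ \emph{admissible} if its concentric double $2B$ lies in that set.

Suppose that each such $B(x,t)$ contains an admissible ball of radius $\gtrsim t$. Then any finite disjoint admissible family extends to a thick admissible family. Indeed, for $k=k_0,k_0+1,\dots$, add a maximal family of admissible balls of radius $2^{-k}\diam E$, keeping all balls disjoint. Thickness follows from maximality, with a constant that depends on $k_0$ and the initial family.

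\emph{Step 2: generators.} Let $\BB$ be the open unit ball and $\Delta$ its closed equatorial disc. A \emph{generator} consists of a bi-Lipschitz map $g$ of $\R^3$, equal to the identity outside $\BB$, and a thick family $\{B_a\}$ on $\Delta$. We require that $2B_a\subset\BB$ and that $g$ be a M\"obius map on each $2B_a$. The radii satisfy $\sum_ar_a^2\le1$, so $Z=\sum_a(\diam g(B_a))^s$ is finite. Since $s>2$, the choice $g={\rm id}$ with small radii makes $Z$ as small as we wish.

We show that $Z$ can also be made arbitrarily large. Use cylindrical coordinates, with distance $\xi$ from the axis and height $z$. Give the half-plane $\xi>0$ the hyperbolic metric $(d\xi^2+dz^2)/\xi^2$. Its isometries become M\"obius maps of $\R^3$ under rotation about the axis, and its horizontal lines are geodesics.

For odd $n$, take a simple polygonal path with geodesic sides in the unit half-disc, from $(1,0)$ to the ideal point $(0,0)$. Its first and last sides lie on $z=0$. It runs back and forth along the $n$ sides
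\[
\{1/4\le\xi\le1/2,\ z=j/(2n)\},\qquad j=1,\dots,n,
\]
and its other sides avoid the strip $1/4<\xi<1/2$. Let $g$ map $(0,1]\times\{0\}$ onto this path, preserving hyperbolic length.

Surround each side by a thin curvilinear quadrilateral that has the side as a diagonal, with nonzero angles on both sides of it. For the $n$ displayed sides, use rhombi of width $1/(8n)$. On the preimage of each quadrilateral, let $g$ be the corresponding orientation-preserving isometry. If the other quadrilaterals are thin enough, both chains of quadrilaterals touch only at consecutive vertices, and do so without cusps.

Each chain leaves two Jordan domains in the half-disc, with piecewise smooth boundaries and no cusps. Such domains are bi-Lipschitz images of a disc. We prescribe the identity on the boundary of the half-disc, and extend $g$ to the two domains by coning in these discs. The result is bi-Lipschitz and fixes the axis, so $\xi\circ g\simeq\xi$. Its rotation is therefore bi-Lipschitz on $\R^3$.

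Call a ball admissible if its double lies in one of the rotated preimage quadrilaterals. The angles are nonzero, so Step 1 applies. Each of the $n$ flat annuli carries at least $cn^2$ disjoint balls of radius $c/n$ with admissible preimages, where $c$ is absolute. These preimages are centered on $\Delta$ by reflection symmetry. Completing them to a thick family gives $Z\ge c'n^{3-s}$, with $c'$ independent of $n$.

\emph{Step 3: iteration.} Fix a \emph{flat} generator with $Z$ small and a \emph{folded} one with $Z$ large. Write $B_a=S_a(\BB)$, where $S_a$ is a dilation followed by a translation.

On each interior face $F$, choose a thick family whose doubles lie in the interior of the union of the two adjacent closed tetrahedra. Balls on different faces are then disjoint. These balls are the cells of the first generation.

Each cell $w$ has the following data: a ball $B_w=S_w(\BB)$ of radius $r_w$, where the similarity $S_w$ maps $\Delta$ into $F$; a M\"obius map $\Phi_w$ that is finite on $2\BB$; and a mass $m_w$. Put $\rho_w=\diam\Phi_w(\BB)$. In the first generation, $\Phi_w=S_w$ and $m_w=\rho_w^s$. We assign the folded generator to $w$ if $m_w\ge\rho_w^s$, and the flat one otherwise. With $g_w$ denoting its map, the children $wa$ are defined by
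\[
S_{wa}=S_wS_a,\qquad\Phi_{wa}=\Phi_wg_wS_a,\qquad m_{wa}=m_w\,\rho_{wa}^s\Big/\sum_b\rho_{wb}^s.
\]
Since $\Phi_w$ has no pole in $2\BB$, it multiplies distances in $\BB$ by $\rho_w$, up to absolute constants. So we can choose the two generators such that $Z_w=\sum_a(\rho_{wa}/\rho_w)^s$ lies in $[1,C]$ for the folded one and in $[c,1]$ for the flat one. Now $m_{wa}/\rho_{wa}^s=Z_w^{-1}m_w/\rho_w^s$, and our rule gives, by induction,
\begin{equation}\label{mass}
m_w\simeq\rho_w^s\qquad\text{for all cells }w.
\end{equation}

Let $G_k$ equal $S_wg_wS_w^{-1}$ on each ball $B_w$ of generation $k$, and the identity elsewhere. Set $f_1={\rm id}$ and $f_{k+1}=f_k\circ G_k$. On a ball of generation $k$, the map $f_k=\Phi_wS_w^{-1}$ is conformal. Hence the dilatation of every $f_k$ is at most that of the folded generator.

The $f_k$ fix the exterior of $\Omega$, so they are equicontinuous by \eqref{qs}. The radii $r_w$ decrease geometrically, so the $f_k$ converge uniformly. The limit $f$ is quasiconformal with the same bound \cite{Va}. It fixes the coarse vertices, and Assumption \ref{A1} follows from \eqref{qs}.

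\emph{Step 4: regularity.} The masses define a measure $\hat\mu$ on $F$ with $\hat\mu(B_w)=m_w$, carried by the points that lie in a ball of every generation. Regard $F$ as the parent of its first generation, with $\lambda_F=1$, and put $\lambda_v=\rho_v/r_v$ for the other cells. If $u$ is a child of $v$, then $\rho_u\simeq\lambda_vr_u$, and $f$ multiplies distances on $\partial B_u$ by $\simeq\lambda_v$.

Fix $x\in F$ and $t\le\diam F$, and put $L=L_f(x,t)$. Let $w$ be the last cell with $B(x,2t)\subset B_w$, or $w=F$ if there is none. Call $v$ \emph{active} if $v=w$, or if $v$ is a child of $w$ with $r_v>t$ that meets $B(x,t)$. There are boundedly many active cells.

By thickness, each active $v$ has a child $u$ with $r_u\gtrsim t$ that meets $B(x,2t)$. By the choice of $w$, this child does not contain $B(x,2t)$. So $\partial B_u\cap B(x,3t)$ contains two points at distance $\simeq t$, and \eqref{qs} gives $\lambda_vt\simeq L$. If $v\ne w$, every child of $v$ that meets $B(x,2t)$ has radius at most $4t$, because its double lies in $B_v$ while $B(x,2t)$ does not.

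Thus the mass in $B(x,t)$ is carried by children of active cells that meet $B(x,t)$ and have radii at most $4t$. For each active cell, these radii satisfy $\sum r_u^2\lesssim t^2$, and hence $\sum r_u^s\lesssim t^s$. By \eqref{mass}, $\hat\mu(B(x,t))\lesssim L^s$.

Conversely, $w$ has a child of radius $\gtrsim t$ that meets $B(x,t)$. Either its radius is at most $t$, or it is active and has a child of radius $\simeq t$ that meets $B(x,2t)$. In both cases $\hat\mu(B(x,10t))\gtrsim L^s$. By \eqref{qs}, the image of $\hat\mu$ under $f$ satisfies Assumption \ref{A2}.
\end{proof}

The last example shows that the estimate $\kappa_{\dv}\lesssim H/\delta$ does not hold for general partitions.

\begin{theorem}\label{koch}
For every $s\in(2,3)$ and every $\mathcal T_H$, there is a partition of $\Omega$ into domains $D_i$ of diameter $\simeq H$ with the following properties. Its interface satisfies \eqref{volume} with exponent $s$, and for $\Omega_i'$ as in \eqref{overlap},
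\[
\kappa_{\dv}\gtrsim(H/\delta)^{s-1}\qquad\text{if }\ C_0h\le\delta\le H\ \text{ and }\ (H/\delta)^{s-2}\le H^{-1}.
\]
\end{theorem}

\begin{proof}
In the half-plane $\xi>0$, let $\gamma:[0,1]\to\R^2$ be the Koch arc of dimension $s-1$ from $(1/4,0)$ to $(1/2,0)$. Its natural parametrization satisfies $|\gamma(a)-\gamma(b)|^{s-1}\simeq|a-b|$. Let $S$ be the disc $\Delta$ with the annulus $1/4\le\xi\le1/2$ replaced by the surface of revolution of $\gamma$.

In one interior coarse face, replace $J$ discs by copies of $S$. The copies lie in disjoint balls $O_j$ of radius $\simeq H$ that meet no other face, and $J$ is a constant large enough for Lemma \ref{dual}. This defines the $D_i$, and \eqref{volume} holds with exponent $s$. Let $D$ be the subdomain above this face. We may assume that $H/\delta$ is large.

Choose a smooth $\psi$ that equals $1$ near $1/2$ and $0$ near $0$ and $1$. Set $g=\psi(a)$ on the circle through $\gamma(a)$, and $g=0$ on the rest of $S$ and outside $B(0,3/4)$. On this closed set, $|g(y)-g(y')|\lesssim|y-y'|^{s-1}$. The Whitney extension of $g$ is therefore Lipschitz, with $|\nabla g|\lesssim\dist(\cdot,S)^{s-2}$. It equals $1$ near the circle $a=1/2$ and $0$ near the origin.

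Take a polygonal loop in $\BB$ that crosses $S$ only in two small balls, where $g=1$ and $g=0$, respectively. Let it run from the first ball to the second above $S$ and return below $S$. Mollifying the unit current along this loop gives a smooth divergence-free field $U$, supported in $\BB$. The integral of $U\cdot\nabla g$ over the upper side is $-1$.

Scale $g$ and $U$ to $O_j$, preserving this integral. Then $\|U\|^2\simeq H^{-1}$ and $\|U-\Pi_hU\|\,\|\nabla g\|\lesssim h/H$. So Lemma \ref{dual} applies with $u^j=\Pi_hU$ and $(\alpha_j,\beta_j)=(\nabla g,g)$. By \eqref{volume} and the hypothesis $(H/\delta)^{s-2}\le H^{-1}$,
\[
M_1M_2\lesssim H^{-1}\big(H^{-2}(\delta/H)^{2s-4}+1\big)H^s\delta^{3-s}\lesssim(\delta/H)^{s-1}.\qedhere
\]
\end{proof}

\section{Conclusions}

For quasiconformal partitions with $s$-regular faces, unit coefficients and $C_0h\le\delta\le H$, we have determined the condition numbers of the two-level overlapping Schwarz methods in $H^1$, $H(\curl)$ and $H(\dv)$ up to constants. For fixed $H$ their exponents are $s-1$, $2-2/s$ and $2/s$, so they all agree only when $s=2$. The linear upper bound in $H(\dv)$ holds under Assumption \ref{A1} alone. For arbitrary partitions, Theorem \ref{koch} shows that no bound $C(H/\delta)^p$ with $p<2$ can hold uniformly in $H$.

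\end{document}
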